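# Active Learning for Multiple Target Models at the Cost of the Hardest One

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study active learning (AL) of $k$ target models from one labeled dataset, when the ground truth belongs to one of the models. Huang, Li and Tang reduced this problem to learning the union of the models, for which the known query bounds grow almost linearly in $k$. We show that learners for the individual models suffice, and that they can be combined at essentially the cost of the hardest one. For models of finite star number, the query complexity is asymptotically at most $1/(1-\delta)$ times the largest single-model complexity, where $\delta$ is the failure probability. The same method gives the optimal worst-case bound $\Theta(s(k+\log(1/\varepsilon)))$ for models of star number $s$, and an additive bound for linear models on different representations. For general VC models, we improve the reduction to the union by a polynomial factor and prove a matching lower bound.

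**Index Terms**—Active learning, multiple target models, query complexity, star number.

## 1 Introduction

Labels are often the most costly part of a learning task, and active learning saves them by choosing which examples to annotate. When a system runs on several kinds of hardware, the same labels have to train several models $\mathcal C_1,\dots,\mathcal C_k$. Random examples serve all models at once, so passive learning pays only for the hardest model. Actively chosen examples are tailored to one model, so separate active learners pay the sum of their costs.

Huang, Li and Tang [12] gave a general way to share queries. Suppose that the ground truth lies in $\tilde{\mathcal C}=\bigcup_i\mathcal C_i$. Their Theorem 1 learns $\tilde{\mathcal C}$ and projects the result onto each model, which gives

$$\tilde\Lambda(\varepsilon,\delta)\le\Lambda_\cup(\varepsilon/2,\delta).\tag{1}$$

Here $\tilde\Lambda$ and $\Lambda_\cup$ are the query complexities of the $k$ models and of their union. However, (1) needs a learner for the union. The star number and the disagreement coefficient of a union can be $k$ times those of its parts, so the sum reappears in the resulting bounds. We therefore ask: *can active learning, like passive learning, pay only for the hardest model?*

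In this paper, we answer this question affirmatively, to leading order, for all models of finite star number. In binary classification, these are exactly the models on which AL beats the passive rate $1/\varepsilon$ without assumptions on the distribution [8]. Our algorithm runs the models in a relay. Each model takes over its predecessor's progress with a few queries and then extends it. If the predecessor is refuted, only one step of progress is lost.

Our contributions are the following.

1) We replace the learner for the union in (1) by learners for the individual models. With $\Lambda_i$ the realizable query complexity of $\mathcal C_i$, we obtain, as $\varepsilon\to0$,
$$\max_i\Lambda_i(\varepsilon,\delta)\le\tilde\Lambda(\varepsilon,\delta)\le\frac{1+o(1)}{1-\delta}\max_i\Lambda_i(\varepsilon,\delta)$$
for every finite family of models of finite star number that includes an infinite model.

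2) For models of star number at most $s$, we improve $O(ks\log(1/\varepsilon))$ to $O(s(k+\log(1/\varepsilon)))$, which is optimal in the worst case.

3) For linear models on $k$ isotropic log-concave representations of dimension $d$, we improve $O(kd\log(1/\varepsilon))$ to $O(d\log(1/\varepsilon)+kd\log d)$.

4) For arbitrary models of VC dimension $d$ whose union has VC dimension $D$, we determine the worst-case complexity to be $\Theta(\min\{\sqrt{dD}/\varepsilon,\ d/\varepsilon^2\})$. The right side of (1) can be $\Omega(D/\varepsilon)$ here.

Section 2 reviews related work. Section 3 presents the relay and the main theorem. Sections 4, 5 and 6 establish the other three contributions, and Section 7 concludes.

## 2 Related Work

### 2.1 Learning Multiple Target Models

The setting was introduced by Tang and Huang [15] and developed in [12]. We use their projection argument as the last step of the relay. Huang *et al.* [11] study regression on several representations with one batch of queries. Zhang and Zhou [17] consider the different problem of actively learning one model for several distributions.

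Balcan *et al.* [2] learn a union by dividing the budget among learners for its parts and comparing their outputs. For $k$ parts, this costs a factor of order $k$. The closest result to ours is due to Black *et al.* [4]. They label $n$ points with $\Theta(k+\log n)$ queries when the labels are monotone in one of $k$ given orders, using a parallel binary search. We extend this additive behavior from thresholds to all models of finite star number, and we also control the leading constant.

### 2.2 Active Learning

Hanneke and Yang [8] characterize distribution-independent AL by the star number. For a class of star number $s$ and VC dimension $d$, they prove the realizable bound $O(\min\{s,\ d/\varepsilon,\ sd/\log s\}\log(1/\varepsilon))$. Together with (1), this is the best general bound for our problem that we know of. Hanneke [7] recently found the optimal leading term for a single model in the agnostic case.

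Several of our tools are established. Small sets of labels that determine a version space appear in [8], [10], [16]. Inferring most labels and recursing on the rest is the scheme of Kane *et al.* [13]. Section 5 builds on the margin-based analysis of Balcan and Long [3]. Section 6 uses the difference estimator of survey sampling [5], which also underlies prediction-powered inference [1].

## 3 Query Complexity of the Hardest Model and Multiple Models

### 3.1 Notations and Definitions

A model is a nonempty class of functions from $\mathcal X$ to a finite label set $\mathcal Y$. From Section 4 on, $\mathcal Y=\{0,1\}$. A learner draws unlabeled examples from $\mathcal D_X$ at no cost and may query their labels under the target $h^*$. We write $\mathrm{err}(h)=\mathbb P(h\ne h^*)$ and assume $h^*\in\tilde{\mathcal C}$ throughout. We make the usual measurability assumptions. The symbols $O$, $\Omega$ and $\lesssim$ hide universal constants.

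**Definition 1** (Query complexities). *$\Lambda_i(\varepsilon,\delta)$ is the least query budget with which some learner achieves error at most $\varepsilon$ with probability at least $1-\delta$, for every $\mathcal D_X$ and every $h^*\in\mathcal C_i$. The quantity $\Lambda_\cup$ is defined likewise for $\tilde{\mathcal C}$.*

*$\tilde\Lambda(\varepsilon,\delta)$ is the least budget with which some learner, for every $\mathcal D_X$ and every $h^*\in\tilde{\mathcal C}$, returns $\hat h_i\in\mathcal C_i$ such that*

$$\mathbb P\Big(\mathrm{err}(\hat h_i)\le\inf_{h\in\mathcal C_i}\mathrm{err}(h)+\varepsilon\Big)\ge1-\delta,\qquad i=1,\dots,k.$$

As in [12], the guarantee is required for each model separately. The algorithms of Sections 3–5 achieve it for all models simultaneously.

**Definition 2** (Star number, [8]). *The star number of $\mathcal C$ is the supremum of all $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s\in\mathcal C$ such that, among these points, $h_l$ differs from $h_0$ exactly at $x_l$ for every $l\ge1$.*

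Let $s_i$ be the star number of $\mathcal C_i$, and put $\sigma_i=s_i+1$ and $\sigma=\max_i\sigma_i$.

For a labeled set $S$, let $\mathcal C[S]$ be the set of hypotheses in $\mathcal C$ consistent with $S$. A subset $S'\subseteq S$ *specifies $S$ for $\mathcal C$* if $\mathcal C[S']=\mathcal C[S]$. The region $\mathrm{DIS}(V)$ consists of the points where two members of $V$ disagree. Outside this region, a nonempty $V$ *forces* the label shared by its members.

The next lemma is essentially known [8], [16]. We prove it in order to cover inconsistent samples and multi-class labels.

**Lemma 1.** *Let $\mathcal C$ have star number at most $\sigma-1$.*

*(a) Every finite labeled set has a specifying subset of size at most $\sigma$.*

*(b) Let $\mu$ be a distribution, $h\in\mathcal C$ and $r>0$. If all members of $W\subseteq\mathcal C$ differ from $h$ on mass at most $r$, then $\mu(\mathrm{DIS}(W))\le4\sigma r$.*

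*Proof.* (a) Take a minimal specifying subset, with points $x_1,\dots,x_m$. By minimality, for each $l$ some $h_l\in\mathcal C$ is consistent with all its labels except the $l$-th. With $h_m$ as the center, the points $x_1,\dots,x_{m-1}$ satisfy Definition 2. Hence $m\le\sigma$.

(b) Let $n=\lfloor1/(2r)\rfloor$, and label $n+1$ independent points by $h$. A point in the disagreement region of the version space of the other $n$ points belongs to every specifying subsample. There are at most $\sigma$ such points by (a). By symmetry, a sample $S$ of size $n$ satisfies

$$\mathbb E\,\mu(\mathrm{DIS}(\mathcal C[S]))\le\frac{\sigma}{n+1}\le2\sigma r.$$

For $x\in\mathrm{DIS}(W)$, some member of $W$ differs from $h$ at $x$. It lies in $\mathcal C[S]$ with probability at least $1-nr\ge1/2$, and $h$ always does. The expectation is thus at least $\mu(\mathrm{DIS}(W))/2$. □

### 3.2 A Relay among the Target Models

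Fix a distribution $\mu$ known to the learner and a factor $\beta\in(0,1)$. Let $V_i\subseteq\mathcal C_i$ be the version space given all labels queried so far, and let $U_i=\mathrm{DIS}(V_i)$. Both sets can only shrink.

Algorithm 1 gives the schedule of the relay. Each application will specify the queries made within a round.

---
**Algorithm 1** The Relay Algorithm

**Input:** models $\mathcal C_1,\dots,\mathcal C_k$; $\mu$, $\beta$, $\varepsilon$.

1. Set $N\leftarrow\lceil\ln(8/\varepsilon)/\ln(1/\beta)\rceil$, $a\leftarrow0$ and the list $\mathcal Q\leftarrow(1,\dots,k)$.
2. While $\mathcal Q$ is nonempty and $a-|\mathcal Q|+1<N$, let $i$ be its first model and $j$ its last. Play a round, which ends in one of three ways:
   - **(F)** delete $i$ and set $a\leftarrow a-1$;
   - **(L)** delete $j$;
   - **(S)** having ensured $\mu(U_j)\le\beta^{a+1}$, move $j$ to the front and set $a\leftarrow a+1$.
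3. Delete the models with empty version spaces. While two listed models force different labels on a set of positive mass, query a point of that set and delete the models it refutes.
4. Choose $g$ in the version space of any listed model, or arbitrarily if none remains.

**Output:** $\hat h_i\in\arg\min_{h\in\mathcal C_i}\mu(h\ne g)$ for $i=1,\dots,k$.

---

**Lemma 2.** *Algorithm 1 plays at most $N+2k$ rounds, of which at most $N+k$ end in (S). Step 3 uses at most $k$ queries. If some model containing $h^*$ is never deleted, then*

$$\mu(\hat h_i\ne h^*)\le\mu(h\ne h^*)+\varepsilon/2\qquad\text{for all }i\text{ and all }h\in\mathcal C_i.\tag{2}$$

*Proof.* The quantity $a-|\mathcal Q|+1$ starts at $1-k$. Outcomes (L) and (S) increase it by one, and (F) leaves it unchanged. Outcome (F) occurs at most $k$ times, and every query in Step 3 refutes a model. This proves the counts.

Number the positions in the list from zero. We claim that the model $l$ in position $p$ always satisfies

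$$\mu(U_l)\le\beta^{a-p}.\tag{3}$$

Initially, the right side is at least one. Outcome (F) decreases both $a$ and the remaining positions by one. Outcome (L) changes neither. Outcome (S) establishes (3) for $j$, and increases both $a$ and the other positions by one. This proves the claim.

After Step 2, every listed model therefore has $\mu(U_l)\le\beta^N\le\varepsilon/8$. After Step 3, $g$ and $h^*$ agree almost everywhere outside two such regions, so $\mu(g\ne h^*)\le\varepsilon/4$. As in [12], the triangle inequality gives

$$\mu(\hat h_i\ne h^*)\le\mu(h\ne g)+\mu(g\ne h^*)\le\mu(h\ne h^*)+2\mu(g\ne h^*).\qquad\square$$

For models of finite star number, we use the following two ingredients.

**The pool.** Let $\mu$ be the empirical distribution of an unlabeled sample, and restrict all regions to this sample. The sets $\{h\ne h^*\}$, $h\in\mathcal C_i$, have VC dimension at most $s_i$, because a shattered set satisfies Definition 2. By uniform convergence, a pool of size $O((\sigma+\ln(2k/\delta))/\varepsilon^2)$ satisfies

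$$|\mu(h\ne h^*)-\mathrm{err}(h)|\le\varepsilon/4\qquad\text{for all }h\in\tilde{\mathcal C}\tag{4}$$

with probability at least $1-\delta/2$. Together, (2) and (4) give excess error at most $\varepsilon$ in every model.

**The handover.** At the start of a round, if $V_i$ is empty, end with (F). Otherwise let $U$ be the current region $U_i$, and let $F$ be the set of labels that $V_i$ forces on the pool outside $U$. Query at most $\sigma$ points that specify $F$ for $\mathcal C_j$.

If an answer contradicts $F$, then $V_i$ becomes empty, and we end with (F). Otherwise $V_j\subseteq\mathcal C_j[F]$, and by (3),

$$U_j\subseteq U,\qquad\mu(U)\le\beta^a.\tag{5}$$

If $U$ is empty, end with (S). Thus $\sigma$ queries pass the progress of model $i$ to model $j$, however many queries that progress originally took. The handover never deletes a model containing $h^*$.

### 3.3 Translating the Query Complexity of the Hardest Model to Multiple Models

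Our main theorem uses the single-model learners only at a fixed accuracy $\gamma$, which need not depend on $\varepsilon$.

**Theorem 1.** *Suppose that $\sigma<\infty$, $0<\gamma<1/(8\sigma)$ and $\delta_0\in[0,1)$. Suppose that, for each $i$, a learner $\mathcal A_i$ achieves error at most $\gamma$ with probability at least $1-\delta_0$ using $T$ queries, for every target in $\mathcal C_i$ and every finitely supported distribution, which it may be told. Then, for all $\varepsilon,\delta\in(0,1)$ and $0<\eta<1-\delta_0$,*

$$\tilde\Lambda(\varepsilon,\delta)\le\frac{T+2\sigma}{1-\delta_0-\eta}\left(\frac{\ln(8/\varepsilon)}{\ln(1/(8\sigma\gamma))}+k\Big(4+\frac{\ln(2/\delta)}{8\eta}\Big)\right).\tag{6}$$

*Proof.* Run Algorithm 1 on the pool with $\beta=8\sigma\gamma$. Every round begins with the handover. If this does not end the round, model $j$ makes repeated attempts to shrink $U$.

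*An attempt.* Let $\mu_U$ be $\mu$ conditioned on $U$. Run $\mathcal A_j$ on $\mu_U$ with fresh randomness, and call its output $f$. If its answers become inconsistent with $\mathcal C_j$, stop it and choose $f$ arbitrarily. Define

$$W=\{h\in\mathcal C_j:\mu_U(h\ne f)\le\gamma\}.$$

If $W$ is empty, the attempt fails. Otherwise $W$ lies within distance $2\gamma$ of any of its members, so $\mu_U(\mathrm{DIS}(W))\le\beta$ by Lemma 1(b).

Let $F'$ be the set of labels that $W$ forces on $U\setminus\mathrm{DIS}(W)$. Query at most $\sigma$ points that specify $F'$ for $\mathcal C_j$. The attempt succeeds if all answers agree with $F'$. In that case $V_j\subseteq\mathcal C_j[F']$. By (5), we get $U_j\subseteq U\cap\mathrm{DIS}(W)$ and $\mu(U_j)\le\beta^{a+1}$, and the round ends with (S).

An attempt costs at most $T+\sigma$ queries, and it succeeds whenever $h^*\in W$. If $h^*\in\mathcal C_j$, its success probability given the past is therefore at least $1-\delta_0$.

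*Deleting unsuccessful models.* A model that does not contain $h^*$ may fail often without being refuted. Put

$$q=1-\delta_0-\eta,\qquad b=\frac{\ln(2/\delta)}{8\eta}.$$

Let $A_j$ and $S_j$ count the attempts and successes of model $j$ over the whole run. As soon as $qA_j-S_j>b$, end the round with (L). This can happen only after a failed attempt.

Fix a model $j$ containing $h^*$. At each of its attempts, the variable $1-\delta_0-\mathbb I[\text{success}]$ has nonpositive conditional mean and lies in an interval of length one. By Hoeffding's lemma with parameter $8\eta$,

$$\exp\big(8\eta(qA_j-S_j)\big)$$

is a nonnegative supermartingale starting at one. By the maximal inequality, model $j$ is deleted with probability at most $e^{-8\eta b}=\delta/2$. Lemma 2 and (4) now give correctness with probability at least $1-\delta$.

*The number of queries.* Every model satisfies $qA_j\le S_j+b+1$ at all times, and $\sum_jS_j\le N+k$ by Lemma 2. On every run, the attempts, the handovers and Step 3 thus cost at most

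$$\frac{T+\sigma}{q}\big(N+k(b+2)\big)+\sigma(N+2k)+k\ \le\ \frac{T+2\sigma}{q}\big(N+k(b+3)\big).$$

Substituting the value of $N$ gives (6). □

**Corollary 1.** *Let $\mathcal C_1,\dots,\mathcal C_k$ have finite star numbers, and let at least one of them be infinite. For every $\delta\in(0,1)$,*

$$1\le\liminf_{\varepsilon\to0}\frac{\tilde\Lambda(\varepsilon,\delta)}{\max_i\Lambda_i(\varepsilon,\delta)}\le\limsup_{\varepsilon\to0}\frac{\tilde\Lambda(\varepsilon,\delta)}{\max_i\Lambda_i(\varepsilon,\delta)}\le\frac1{1-\delta}.$$

*Proof.* Write $M(\varepsilon)=\max_i\Lambda_i(\varepsilon,\delta)$, which is finite by passive learning. When $h^*\in\mathcal C_i$, the output $\hat h_i$ must have error at most $\varepsilon$. Hence $\tilde\Lambda(\varepsilon,\delta)\ge M(\varepsilon)$.

Let $\rho=\liminf_{\gamma\to0}M(\gamma)/\ln(1/\gamma)$. Theorem 1 with $\delta_0=\delta$ and $T=M(\gamma)$ gives

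$$\limsup_{\varepsilon\to0}\frac{\tilde\Lambda(\varepsilon,\delta)}{\ln(1/\varepsilon)}\le\frac{M(\gamma)+2\sigma}{(1-\delta-\eta)\ln(1/(8\sigma\gamma))}.$$

In particular, $\rho<\infty$. Let $\eta\to0$, and let $\gamma\to0$ along a sequence attaining $\rho$. The left side is then at most $\rho/(1-\delta)$.

It remains to show that $\rho>0$. For every $n$, an infinite model realizes at least $n+1$ labelings on some $n$ points: repeatedly add a point separating two hypotheses that agree so far. Under the uniform distribution on these points, error below $1/n$ requires exact identification. For fixed randomness, $t$ queries lead to at most $|\mathcal Y|^t$ outputs. Hence $|\mathcal Y|^t\ge(1-\delta)(n+1)$, and $\rho\ge1/\ln|\mathcal Y|$. □

**Remark 1.** A learner for the union also learns each model, so Theorem 1 asks less of the given learners than [12, Theorem 1]. The relay itself learns the union. Our argument therefore also determines the leading term of the right side of (1) within $1/(1-\delta)$, where dividing the budget leaves a factor of order $k$. The relay needs no knowledge of $\mathcal D_X$.

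**Remark 2.** For thresholds in $k$ arbitrary orders, binary search gives $T=\lceil\log_2(1/\gamma)\rceil$ and $\delta_0=0$. For every fixed $k$, all the models can thus be learned with $(1+o(1))\log_2(1/\varepsilon)$ queries, the cost of one binary search.

## 4 Optimal Improvement over the Sum

We next give an explicit bound at every accuracy. The sum over the models appears only as an additive term.

**Theorem 2.** *For all $\varepsilon,\delta\in(0,1)$,*

$$\tilde\Lambda(\varepsilon,\delta)\le16\sigma\lceil\log_2(8/\varepsilon)\rceil+66\sum_i\sigma_i.$$

*Conversely, let $s_1,\dots,s_k\ge2$ be integers, $\delta\le1/4$ and $\varepsilon<\min\{1/200,\,1/\sum_is_i\}$. There are models with star numbers at most $s_1,\dots,s_k$ for which*

$$\tilde\Lambda(\varepsilon,\delta)=\Omega\Big(\max_is_i\cdot\log(1/\varepsilon)+\sum_is_i\Big).$$

*Proof.* *Upper bound.* Collect the models into groups, closing a group once its values $\sigma_i$ sum to at least $\sigma$. There are $k'\le2\sum_i\sigma_i/\sigma$ groups. A union of specifying subsets for the members of a group specifies for the union of those members. Each group thus has specifying subsets of size at most $m=2\sigma$.

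Run the relay on the groups with $\beta=1/2$, and project onto the original models at the end. After a handover to a group $\mathcal G$, it suffices to find $7m$ points of $U$ such that every labeling $S$ of them satisfies $\mu_U(\mathrm{DIS}(\mathcal G[S]))\le1/2$. Querying them gives (S).

Draw the points independently from $\mu_U$. If they fail, then some labeling of at most $m$ of them has a disagreement region of mass above $1/2$ that misses all the others. A union bound over index sets and their labelings bounds this probability by

$$(7e)^m\,2^m\,2^{-6m}<1.$$

Suitable points therefore exist, and they can be found without labels. Each round costs at most $8m$ queries. By Lemma 2, the total is at most $8m(N+2k')+k'$, which gives the stated bound. Correctness follows from (2) and (4).

*Lower bound.* It suffices to give one family for each term.

For the sum, take the uniform distribution on $n=\sum_is_i$ points, split into blocks of sizes $s_i$. Let $\mathcal C_i$ consist of the indicators of single points in block $i$, and choose the target uniformly. The model containing the target must return it exactly. Fix the learner's randomness and consider its run on all-zero answers. It can succeed only if the positive point is one of the $t$ queries or $k$ outputs of that run. Hence $(t+k)/n\ge3/4$, and $t\ge n/4$ because $k\le n/2$.

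For the other term, let $u=\lfloor\max_is_i/2\rfloor$. Take the uniform distribution on $u$ disjoint unit intervals. Let one model place an arbitrary threshold on each interval, so that its star number is at most $2u$. Let the other models be singletons.

Choose the target's thresholds uniformly in $[0,1]^u$. The targets within error $\varepsilon$ of a fixed output lie in an $\ell_1$ ball of radius $2\varepsilon u$. Its volume is $(4\varepsilon u)^u/u!\le(4e\varepsilon)^u$. Hence $2^t(4e\varepsilon)^u\ge3/4$, and $t=\Omega(u\log(1/\varepsilon))$. □

## 5 A Relay for Linear Models on Different Representations

For a fixed distribution and arbitrary models, the sum can be unavoidable. Give the point $x_{i,l}$ mass $2^{-l}/k$ for $l\ge1$, and let $\mathcal C_i$ consist of the indicators of $x_{i,1},x_{i,2},\dots$. Each model needs $O(\log(1/\varepsilon))$ queries. By the first lower-bound argument above, the family needs $\Omega(k\log(1/(k\varepsilon)))$ queries for small $\varepsilon$.

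The relay does apply to linear prediction layers on different feature maps, although their star number can be infinite. Here we take $\mathcal D_X$ to be known, as in the proof of (1) in [12].

**Theorem 3.** *Let $\phi_i:\mathcal X\to\mathbb R^{d_i}$, with $2\le d_i\le d$, and suppose that each $\phi_i(x)$ is isotropic and log-concave under $\mathcal D_X$. Their joint distribution is arbitrary. Let $\mathcal C_i$ consist of the classifiers $h_w(x)=\mathbb I[\langle w,\phi_i(x)\rangle\ge0]$ with $\|w\|=1$. Then*

$$O\big(d\log(1/\varepsilon)+kd\log d\big)$$

*queries suffice to obtain excess error at most $\varepsilon$ in all models, with probability one.*

A single model of dimension $d$ already needs $\Omega(d\log(1/\varepsilon))$ queries [3], so the leading term is optimal. The proof uses convexity to perform an approximate handover, and is given in Appendix A.

## 6 Improvement for General VC Models

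A model of infinite star number needs $\Omega(1/\varepsilon)$ queries in the worst case [8]. For such models, the main question is the dependence on the dimensions. We show that the accuracy $\varepsilon/2$ in (1) is wasteful, whichever learner is used for the union.

**Theorem 4.** *Suppose that each model has VC dimension at most $d\ge1$. For every $\tau\in[\varepsilon,1]$,*

$$\tilde\Lambda(\varepsilon,\delta)\le\Lambda_\cup(\tau,\delta/2)+O\Big(\frac{\tau(d+\ln(2/\delta))}{\varepsilon^2}\Big).\tag{7}$$

*Let $\delta=1/10$, $\varepsilon\le1/64$ and $D\ge d$. Over all finite families of such models whose union has VC dimension at most $D$, the worst-case value of $\tilde\Lambda(\varepsilon,\delta)$ is*

$$\Theta\big(\min\{\sqrt{dD}/\varepsilon,\ d/\varepsilon^2\}\big),$$

*whereas $\Lambda_\cup(\varepsilon/2,\delta)$ can be $\Omega(D/\varepsilon)$.*

*Proof of the upper bounds.* Learn $g$ with error at most $\tau$, with probability at least $1-\delta/2$. Put $E=\{g\ne h^*\}$. For every $h$,

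$$\mathrm{err}(h)=\mathbb P(h\ne g)+2\,\mathbb P(E\cap\{h=g\})-\mathbb P(E).\tag{8}$$

The last term does not depend on $h$. Fix a model $\mathcal C_i$. Unlabeled data estimate the first term within $\varepsilon/4$, uniformly over $\mathcal C_i$, with probability at least $1-\delta/4$.

Let $\lambda=d+\ln(2/\delta)$, and query $n=\lceil C\tau\lambda/\varepsilon^2\rceil$ fresh random examples, shared by all models. Let $K$ of them fall in $E$. For a large constant $C$, Bernstein's inequality gives $K\le2\tau n$ and $|K/n-\mathbb P(E)|\le\varepsilon/16$, with probability at least $1-\delta/8$.

Given $K>0$, these $K$ points are independent draws conditioned on $E$. By uniform convergence [14], they estimate $\mathbb P(h=g\mid E)$ within $O(\sqrt{\lambda/K})$ for all $h\in\mathcal C_i$, with probability at least $1-\delta/8$. The empirical frequency of $E\cap\{h=g\}$ is then accurate within

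$$\varepsilon/16+O(\sqrt{\lambda K}/n)\le\varepsilon/8.$$

This also holds when $K=0$. Minimizing the estimate of the first two terms of (8) over $\mathcal C_i$ proves (7).

For $\delta=1/10$, optimal passive learning gives $\Lambda_\cup(\tau,\delta/2)=O(D/\tau)$ [6], and no queries are needed when $\tau=1$. Take $\tau=\min\{1,\varepsilon\sqrt{D/d}\}$. □

The lower bounds are proved in Appendix B.

## 7 Conclusion

We have shown that, in the realizable case, models of finite star number can be actively learned together at essentially the asymptotic cost of the hardest one. The number of models contributes only a lower-order term, and the same holds for linear models on isotropic log-concave representations. For general VC models, correcting a coarse classifier for the union is optimal in the worst case.

Our results concern queries and do not bound running time. We do not know whether the factor $1/(1-\delta)$ in Corollary 1 can be replaced by one. Extending the relay to noisy labels is another direction for future work.

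## Appendix A: Proof of Theorem 3

We use three facts from [3]. There are universal constants $c_1,c_2>0$ such that, for an isotropic log-concave vector $Z$ and unit vectors $v,w$ at angle $\alpha$:

1. $\mathbb P(h_v\ne h_w)\ge c_1\alpha$;
2. $\mathbb P(|\langle w,Z\rangle|\le t)\le2t$ for all $t\ge0$;
3. $\mathbb P(h_v\ne h_w,\ |\langle w,Z\rangle|\ge c_2\alpha)\le c_1\alpha/8$ if $\alpha<\pi/2$.

The last two imply $\mathbb P(h_v\ne h_w)\lesssim\alpha$.

We also use the net theorem [9]. For a family of VC dimension $m$, a sample of size $O((m/p)\ln(2/p))$ hits all members of mass at least $p$, with probability at least $1/2$. Since $\mathcal D_X$ is known, we can redraw unlabeled samples until this happens. The sets $\{h_v\ne h_w\}$ of one model have VC dimension $O(d)$.

Run Algorithm 1 with $\mu=\mathcal D_X$ and $\beta=1/d$. Consider a round with first model $i$ and last model $j$. Identify $V_j$ with a set of unit vectors, and write

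$$K(w,r)=\{x:|\langle w,\phi_j(x)\rangle|<c_2r\}.$$

*Halving the angle.* Suppose that $V_j$ lies within angle $r$ of $w$, and let $v,v'\in V_j$ be at angle greater than $r/2$. If $r<1$, Facts 1 and 3 show that $h_v$ and $h_{v'}$ disagree on mass at least $c_1r/4$ inside $K(w,r)$. This is a constant fraction of the band by Fact 2. If $r\ge1$, they disagree on a constant fraction of the whole space.

In both cases, a net of $O(d)$ points separates all such pairs. After querying it, $V_j$ is empty or lies within angle $r/2$ of any of its members.

*From angles to disagreement.* Suppose that $V_j$ lies within angle $r<1$ of $w$. Let $e_1,\dots,e_{d_j-1}$ be an orthonormal basis of $w^\perp$. Then $V_j$ lies in the cone generated by the vectors $w\pm\sqrt d\tan(r)e_l$, each at angle $O(\sqrt d\,r)$ from $w$. Wherever all these vectors predict the same label as $w$, so does every member of $V_j$. Hence

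$$\mathbb P(U_j)\lesssim d^{3/2}r.\tag{9}$$

This bound is trivial for $r\ge1$.

*The handover.* If $V_i$ is empty, end with (F). Otherwise put $u=\beta^a$, so that $\mathbb P(U_i)\le u$ by (3). We show that $O(d)$ queries either empty $V_i$, or empty $V_j$, or confine $V_j$ within angle $O(u)$ of one vector.

This is trivial if $u\ge c_1/8$, so assume $u<c_1/8$. Let $F$ be the labeling forced by $V_i$ outside $U_i$. For $h_w\in\mathcal C_j$, define

$$E_w=\{x\notin U_i:h_w(x)\ne F(x)\}.$$

Suppose first that $\mathbb P(E_w)>u$ for every $w$. A net for these sets gives finitely many points whose $F$-labels are inconsistent with $\mathcal C_j$. At most $2d$ of them are already inconsistent, for the following reasons.

- If some label is zero, the convex constraints on $w\in\mathbb R^{d_j}$ have no solution. Helly's theorem selects at most $d_j+1$ of them with no solution.
- If all labels are one, the feature vectors positively span $\mathbb R^{d_j}$. Steinitz's theorem selects at most $2d_j$ of them that still do.

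Querying these points empties $V_i$ or $V_j$.

Suppose instead that $\mathbb P(E_w)\le u$ for some $w$, and let $r=8u/c_1<1$. Obtain $G$ from $K(w,r)$ by removing $U_i$, $E_w$ and the null set $\{\langle w,\phi_j\rangle=0\}$. Every $v$ at angle exactly $r$ from $w$ satisfies

$$\mathbb P(G\cap\{h_v\ne h_w\})\ge c_1r-c_1r/8-2u\ge c_1r/2.$$

Since $\mathbb P(G)\le2c_2r$, a net of $O(d)$ points of $G$ hits all these sets. Query it. On $G$ we have $F=h_w$, so an answer that differs from $h_w$ empties $V_i$.

Otherwise, the vectors consistent with these answers form a convex cone. It contains $w$, and it contains neither $-w$ nor any vector at angle exactly $r$ from $w$. By convexity, $V_j$ lies within angle $r$ of $w$.

*Completing the round.* End with (F) if the handover empties $V_i$, and otherwise with (L) if $V_j$ becomes empty. In the remaining case, halve the angle $O(\log d)$ times. By (9), this gives $\mathbb P(U_j)\le u/d=\beta^{a+1}$, and the round ends with (S).

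Only refuted models are deleted, so (2) holds. Each round costs $O(d\log d)$ queries, and there are at most $\lceil\ln(8/\varepsilon)/\ln d\rceil+2k$ rounds. □

## Appendix B: Lower Bounds in Theorem 4

Both constructions use the uniform distribution on disjoint rows of $B$ points. Each row has one *special* point, placed uniformly and independently. All other points have label zero. The labels of the special points are independent of their positions.

Let $Q$ be the number of distinct special points among $t$ adaptive queries. Then

$$\mathbb EQ\le4t/B.\tag{10}$$

Indeed, a query in a row with fewer than $B/2$ earlier queries finds a new special point with conditional probability at most $2/B$. At most $2t/B$ rows receive $B/2$ or more queries.

*First construction.* Take $m$ rows with $B=\lfloor1/(2\varepsilon)\rfloor\ge32$, and label the special points one. The class of these targets has VC dimension $m$. Regard an output from this class as $m$ further queries.

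If $t\le mB/32$, then (10) shows that at most $m/4$ rows are guessed correctly in expectation. With probability at least $1/2$, at least half of the rows are wrong, and the error is at least $1/B>\varepsilon$. Learning this class with an output in the class therefore needs $\Omega(m/\varepsilon)$ queries.

By projection, so does learning it to error $\varepsilon/2$ with an arbitrary output. Take $m=D$ and cover the class by subclasses of VC dimension at most $d$. This proves the claim about $\Lambda_\cup$.

Now put $b=\lfloor\min\{D/(2d),\varepsilon^{-2}\}\rfloor$. If $b<2^{17}$, the claimed lower bound on $\tilde\Lambda$ is $O(d/\varepsilon)$, and it follows by taking $m=d$. Assume from now on that $b\ge2^{17}$.

*Second construction.* Let $\kappa=160/\sqrt b\le1/2$ and $B=\lfloor\kappa/(10\varepsilon)\rfloor\ge\kappa/(20\varepsilon)$. Use $2db$ rows, indexed by $(j,z,l)\in[d]\times\{\pm1\}\times[b]$.

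For a placement $A$ of the special points and $v\in\{\pm1\}^d$, let $h_{A,v}$ be the indicator of the special points in the rows $(j,v_j,l)$, over all $j$ and $l$. The models are:

- $\mathcal C_A=\{h_{A,v}:v\in\{\pm1\}^d\}$, for every placement $A$;
- $\{f\}$, for every function $f$ with at most one positive point per row.

Each model has VC dimension at most $d$, and their union has VC dimension $2db\le D$.

Draw $A$ and $v^*$ uniformly. Independently, label the special point of row $(j,z,l)$ one with probability $(1+\kappa zv_j^*)/2$. The resulting target always belongs to the union.

Suppose that $t\le dB/(128\kappa^2)$. By (10), we can fix a placement $A$ under which $\mathbb EQ\le d/(32\kappa^2)$. Let $h_{A,\hat v}$ be the output for $\mathcal C_A$, and let $H$ be the Hamming distance between $\hat v$ and $v^*$.

We apply Assouad's argument. Let $Q_j$ count the distinct special points queried in the rows with first index $j$. The Kullback–Leibler divergence between the two possible label distributions of such a point is at most $4\kappa^2$. By the chain rule, the divergence between the transcripts under $v^*$ and under $v^*$ with coordinate $j$ flipped is at most $4\kappa^2\,\mathbb E[Q_j\mid v^*]$. The inequalities of Pinsker and Jensen give

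$$\mathbb EH\ge\frac12\sum_{j=1}^d\Big(1-\sqrt{2\kappa^2\,\mathbb EQ_j}\Big)\ge\frac d2\Big(1-\sqrt{2\kappa^2\,\mathbb EQ/d}\Big)\ge\frac{3d}8.$$

Since $H\le d$, it follows that $\mathbb P(H\ge d/4)\ge1/6$.

Let $X_j$ be the number of positive points in the rows $(j,v_j^*,\cdot)$ minus the number in the rows $(j,-v_j^*,\cdot)$. It has mean $b\kappa$ and variance at most $b$. By Markov's inequality, with probability at least $19/20$,

$$\sum_j|X_j-b\kappa|\le20d\sqrt b=db\kappa/8.$$

Both events hold with probability at least $1/6-1/20>1/10$. When they do,

$$\mathrm{err}(h_{A,\hat v})-\mathrm{err}(h_{A,v^*})=\frac1{dbB}\sum_{j:\hat v_j\ne v_j^*}X_j\ge\frac{\kappa}{8B}>\varepsilon.$$

For some fixed target, the learner thus fails on $\mathcal C_A$ with probability above $1/10$. Consequently,

$$\tilde\Lambda(\varepsilon,1/10)>\frac{dB}{128\kappa^2}=\Omega\Big(\frac{d\sqrt b}{\varepsilon}\Big)=\Omega\big(\min\{\sqrt{dD}/\varepsilon,\ d/\varepsilon^2\}\big).\qquad\square$$
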